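# Optimal Markov Chain Choice Models from Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

***Abstract*—Khetan and Oh gave multiplicative guarantees for approximating a mixture of multinomial logit models by a Markov chain learned from pairwise comparisons. Their theorem needs the true arrival probabilities, and its upper bound is finite only for large assortments. We remove both restrictions and obtain optimal constants. If all weight ratios within each segment are at least $\sigma$, where $\sigma\le 4/9$, our chain predicts every choice probability within the factor $(\sigma^{1/2}+\sigma^{-1/2}-1)^2$. No learner that uses the same data and recovers logit models exactly can do better. If instead the segments disagree by a factor of at most $H\le10$, we attain $(H+1)^2/(4H)$, which is optimal among all methods that learn a chain from pairwise comparisons. For all $\sigma$ and $H$, we also determine the best factor that a Markov chain can guarantee when the mixture is completely known.**

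***Index Terms*—Choice Modeling, Markov Chain Model, Mixed Logit, Minimax Approximation.**

## I. INTRODUCTION

To decide which products to offer, a seller has to predict demand for assortments that have never been tried. The multinomial logit (MNL) model makes prediction and optimization easy, but treats all customers alike. The mixed MNL (MMNL) model allows customers to differ, at a high computational cost. It is therefore useful to know how closely a tractable model, learned from simple data, can follow a mixture.

**Approximating mixtures by Markov chains.** Blanchet, Gallego and Goyal [1] proposed the Markov chain choice model for this purpose. They fit it from assortments that omit at most one product, and their multiplicative bounds are strong when little demand falls outside the offered set. Later estimation methods include expectation-maximization [2] and the use of panel data [3]. Some two-segment mixtures have no exact Markov chain representation [4, Appendix G.3]. To our knowledge, the best worst-case approximation factor has not been determined.

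**Learning from small offer sets.** Gupta and Hsu [5] identify a chain from assortments of sizes two and three, provided that the data come from a chain. Chierichetti et al. [6] show that offer sets of size $\Theta(\sqrt n)$ are necessary and sufficient to approximate a general random utility model on $n$ items to small constant additive error. Gölz, Haghtalab and Yang [7] find the optimal loss in average utility when a logit population is observed through pairwise comparisons.

The closest work is that of Khetan and Oh [8], who learn transition probabilities from pairwise comparisons. Their main theorem, recalled as Theorem II.1, also assumes access to the choice probabilities of the full assortment. Its upper bound grows like $\sigma^{-2}$ and can be infinite for small assortments.

**Contributions.** We give a new learning procedure that uses only pairwise comparisons and recovers MNL models exactly (Theorem III.1). Theorem III.2 bounds its multiplicative error on every assortment, independently of the numbers of products and segments. One bound is in terms of $\sigma$. The other depends only on the disagreement $H$ between segments, so products may differ arbitrarily in popularity. When the arrival probabilities are supplied, our bounds improve those of [8] on every instance.

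We then prove two kinds of converse. Theorem III.4 gives the exact approximation power of the whole Markov chain class, and so applies to every method of fitting a chain. It shows that, for every $\sigma$, complete knowledge of the mixture could at most halve the excess of our factor over one. Theorem III.7 shows that our constants are optimal for pairwise data, in the senses stated in the abstract. The exact constants for pairwise data remain open when $\sigma>4/9$ or $H>10$. As in [8], the pairwise probabilities are taken as known.

## II. THE MARKOV CHAIN CHOICE MODEL

Let $\mathcal N=\{1,\dots,n\}$ be the products and $0$ the no-purchase option. For $S\subseteq\mathcal N$, write $S_+=S\cup\{0\}$ and $\bar S=\mathcal N\setminus S$. For a vector $v$, write $v(S)=\sum_{i\in S}v_i$.

A Markov chain choice model consists of an arrival distribution and a transition matrix $\rho$ on $\mathcal N_+$, with $0$ reachable from every state. The choice probability $\pi(i,S)$ is the probability that $i$ is the first state of $S_+$ visited. Let $h_x(i,S)$ be the same probability for the chain started at $x$. For $X\subseteq\bar S$ and $i\in S_+$, the strong Markov property gives

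$$\pi(i,S)=\pi(i,S\cup X)+\sum_{x\in X}\pi(x,S\cup X)\,h_x(i,S).\tag{1}$$

The case $|X|=1$ is [5, Lemma 1].

An MMNL model has finitely many segments $k$, with probabilities $\theta_k$ and positive weights $(w_{ik})_{i\in\mathcal N_+}$. We write $w_i$ for the weight of $i$ in a random segment and $\mathbb E$ for the average over segments. Define

$$\pi_{\rm MMNL}(i,S)=\mathbb E\frac{w_i}{w(S_+)},\qquad P_{ij}=\mathbb E\frac{w_i}{w_i+w_j},\qquad M_{ij}=\mathbb E\frac{w_i}{w_j}.$$

The learner observes $P=(P_{ij})_{i,j\in\mathcal N_+}$, as in [8, Eq. (16)]. It does not observe $M$. A model $\pi$ is *within factor $D$* of the mixture if

$$\frac1D\le\frac{\pi(i,S)}{\pi_{\rm MMNL}(i,S)}\le D\qquad\text{for all }S\subseteq\mathcal N,\ i\in S_+.$$

For $0<\sigma<1$, the mixture is *$\sigma$-bounded* if $w_{ik}/w_{jk}\ge\sigma$ for all $i,j,k$. For $H>1$, it has *heterogeneity at most $H$* if $w_{ik}/w_{jk}\le H\,w_{ik'}/w_{jk'}$ for all $i,j,k,k'$.

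Let $\lambda_i=\pi_{\rm MMNL}(i,\mathcal N)$. Let $\alpha(\bar S)$ and $\beta(\bar S)$ be the largest and smallest values of $w(\bar S)/w(\mathcal N_+)$ over the segments. We recall the following statement for comparison only.

**Theorem II.1** (Theorem III.2 from [8])**.** *Suppose the mixture is $\sigma$-bounded and $\max_i\lambda_i\le1-1/C$ with $C>1$. The chain of [8], given the true arrival probabilities $\lambda$, satisfies*

$$(1-\alpha(\bar S))(1+\sigma^2\lambda(\bar S))\le\frac{\pi(i,S)}{\pi_{\rm MMNL}(i,S)}\le(1-\beta(\bar S))\Big(1+\frac{C\tau(\bar S)\lambda(\bar S)}{\sigma^2(1-C\lambda(\bar S))}\Big).\tag{2}$$

*Here $\tau(\bar S)\ge1$ is defined through a Perron eigenvector, and the upper bound applies when $\lambda(\bar S)<1/C$.*

## III. MAIN RESULTS

Our procedure converts each $P_{ij}$ into an upper bound on $M_{ij}$, and then finds one weight vector compatible with all these bounds. The second step is the max-algebra method for fitting ratios to a comparison matrix [9].

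Paths and cycles below are simple and lie in the complete directed graph on $\mathcal N_+$. Let $\phi(p)=p/(1-p)$ be the odds function, and fix a *link* $B$ with $0<B\le\phi$ on $(0,1)$. Let $g$ be the larger of $1$ and the maximum geometric mean of $B(P_{ij})$ around a cycle. Put $A_{ij}=B(P_{ij})/g$ and

$$v_i=\max_{\text{paths }i=i_0,\dots,i_r,\ r\ge0}A_{i_0i_1}\cdots A_{i_{r-1}i_r}\,\phi(P_{i_r0}).\tag{3}$$

Every cycle has $A$-product at most one. Prepending $i$ to an optimal path from $j$, and erasing a cycle if one appears, therefore gives

$$A_{ij}\le v_i/v_j\qquad(i\ne j).\tag{4}$$

Normalize $v$ to sum to one. The learned chain has arrival distribution $v$ and transitions $\rho_{ij}=v_j$. Hence $\pi(i,S)=v_i/v(S_+)$, which is itself an MNL model. Our lower bounds allow arbitrary transition matrices.

We use two links.

**Rule 1.** Let $\eta^2$, with $\eta\in[0,1)$, be the maximum arithmetic mean of $2P_{ij}-1$ around a cycle. This maximum is nonnegative because two-cycles have mean zero. Put $c_0=2/(1-\eta)$ and

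$$B(p)=\begin{cases}\phi(p),&p\le1/c_0,\\ \ell_{c_0}(p),&p\ge1/c_0,\end{cases}\qquad\text{where }\ \ell_c(p)=\frac{c^2p-1}{(c-1)^2}.$$

The line $\ell_c$ is tangent to the convex function $\phi$ at $1/c$. Thus $B$ is increasing, convex and continuously differentiable, and $0<B\le\phi$. This rule does not need to know $\sigma$.

**Rule 2.** Given $H$, put

$$B(p)=\frac{p^2}{1-p}+\frac p{\kappa(H)},\qquad\text{where }\ \kappa(H)=\frac{(H+1)^2}{4H}$$

is the Kantorovich constant. Since $\kappa(H)\ge1$, again $0<B\le\phi$.

Either rule takes $O(n^3)$ operations, using Karp's cycle-mean algorithm [10] and Bellman–Ford on the logarithms.

### A. Exact Guarantees under the Multinomial Logit Model

**Theorem III.1.** *If $P$ comes from an MNL model, both rules recover all of its choice probabilities.*

*Proof.* We have $B(P_{ij})\le\phi(P_{ij})=w_i/w_j$. Every term in (3) is therefore at most $w_i/w_0$, and the path with $r=0$ attains this value. So $v$ is proportional to $w$. □

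### B. Approximation Guarantees under the Mixture of MNL Model

Define

$$\Gamma(\sigma)=\begin{cases}(\sigma^{1/2}+\sigma^{-1/2}-1)^2,&\sigma\le4/9,\\[2pt] 1+\dfrac{3(1-\sigma)^2}{4\sigma},&\sigma>4/9.\end{cases}$$

We also need Specht's ratio [11],

$$\mathrm{Sp}(H)=\max_{0\le a\le1}H^{-a}\big(1+a(H-1)\big)=\frac{(H-1)H^{1/(H-1)}}{e\ln H}.$$

**Theorem III.2.** *Suppose $P$ comes from an MMNL model.*

*(a) If the mixture is $\sigma$-bounded, the chain of Rule 1 is within factor $D=\Gamma(\sigma)$.*

*(b) If the heterogeneity is at most $H$, the chain of Rule 2 is within factor $D=\kappa(H)$ when $H\le10$. For every $H$, it is within factor $D=\kappa(H)\,\mathrm{Sp}(H)$.*

*(c) In either case, if the arrival distribution is replaced by the true $\lambda$, then for all $S\subseteq\mathcal N$ and $i\in S_+$,*

$$1-\alpha(\bar S)+\frac{\lambda(\bar S)}D\le\frac{\pi(i,S)}{\pi_{\rm MMNL}(i,S)}\le1-\beta(\bar S)+D\,\lambda(\bar S).\tag{5}$$

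With Rule 1, part (c) uses the same inputs as Theorem II.1. Since $\Gamma(\sigma)<1/\sigma$ and $\beta(\bar S)\le C\lambda(\bar S)$, both sides of (5) are strictly tighter than those of (2) whenever $S\ne\mathcal N$. The dependence on $\sigma^{-2}$ becomes a dependence on $\sigma^{-1}$, and $C$, $\tau$ and the restriction on $S$ disappear. For nearly full assortments, the bounds of [1], which use additional data, can still be sharper.

In part (a), the error $\Gamma(\sigma)-1$ is quadratic in $1-\sigma$ as $\sigma\to1$. As $\sigma\to0$, the factor is asymptotic to $1/\sigma$, which uniform prediction also achieves. Theorem III.4 shows that no chain avoids this order of growth. Part (b) remains informative however small $\sigma$ is.

The proof rests on a reduction from assortments to pairs.

**Lemma III.3.** *Let $D\ge1$ and $v>0$. If $M_{ij}\le Dv_i/v_j$ for all $i\ne j$, the MNL model with weights $v$ is within factor $D$.*

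*Proof.* The hypothesis also holds for $i=j$. With sums over $j\in S_+$, Jensen's inequality gives

$$\pi_{\rm MMNL}(i,S)\ge\frac1{\sum_jM_{ji}}\ge\frac{v_i}{D\,v(S_+)}.$$

By Cauchy–Schwarz, $v(S_+)^2\le w(S_+)\sum_jv_j^2/w_j$ in every segment. Hence

$$\pi_{\rm MMNL}(i,S)\le\frac{\sum_jv_j^2M_{ij}}{v(S_+)^2}\le\frac{D\,v_i}{v(S_+)}.\qquad\square$$

*Proof of Theorem III.2.* Fix $i\ne j$ and put $x=w_i/w_j$ and $p=P_{ij}$. If $x\in[a,b]$ in every segment, then $(x-a)(b-x)\ge0$ gives $x(1+x)\le(1+a+b)x-ab$. Dividing by $1+x$ and averaging,

$$M_{ij}\le(1+a+b)\,p-ab\,(1-p).\tag{6}$$

Affine bounds on win probabilities play a similar role for average utilities in [7].

**Proof of (a).** Put $c=\sigma^{1/2}+\sigma^{-1/2}$. Taking $[a,b]=[\sigma,1/\sigma]$ in (6) gives

$$M_{ij}\le c^2p-1=(c-1)^2\ell_c(p),\tag{7}$$

with equality if $x$ takes only the values $\sigma$ and $1/\sigma$. By (4) and Lemma III.3, it suffices to show that $g=1$ and $c^2p-1\le\Gamma(\sigma)B(p)$.

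*Step 1: $g=1$.* The function $\ln B$ is concave on each of its two pieces, since $1/c_0\le1/2$. It is continuously differentiable, and hence concave on $(0,1)$. The mean of $P_{ij}$ around a cycle is at most $(1+\eta^2)/2$. By Jensen's inequality and monotonicity, the geometric mean of $B(P_{ij})$ around the cycle is at most

$$B\Big(\frac{1+\eta^2}2\Big)=\frac{2(1+\eta^2)-(1-\eta)^2}{(1+\eta)^2}=1.$$

*Step 2: a bound on $\eta$.* Put

$$q=\frac{1-\sqrt\sigma}{1+\sqrt\sigma},\qquad\delta=\frac{1-\sigma}{1+\sigma}=\frac{2q}{1+q^2},\qquad h=\tfrac12\ln\tfrac1\sigma,$$

so that $\tanh(h/2)=q$ and $\tanh h=\delta$. In each segment, $2w_i/(w_i+w_j)-1=\tanh y_{ij}$, where $y_{ij}=\frac12\ln(w_i/w_j)\in[-h,h]$. The $y_{ij}$ sum to zero around a cycle. Consequently,

$$\eta^2\le\max_{|y|\le h}f(y),\qquad f(y)=\tanh y-(1-q^2)y.$$

On $[0,h]$, the function $f$ is concave and $f'(h/2)=0$. Its maximum there is

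$$f_*=q-(1-q^2)\operatorname{artanh}q=\sum_{r\ge1}\frac{2q^{2r+1}}{4r^2-1}.$$

The coefficients sum to one and the first is $2/3$, so $2q^3/3\le f_*\le(2q^3+q^5)/3$. On $[-h,0]$, the function $f$ is convex, with $f(0)=0$ and

$$f(-h)=2q-2f_*-\delta\le2q^3-2f_*\le f_*.$$

It follows that

$$\eta^2\le q^3(2+q^2)/3.\tag{8}$$

*Step 3: the case $\sigma\le4/9$.* Here $q\ge1/5$. The inequality

$$(2+q^2)(1+q^2)^2\le12q\tag{9}$$

holds at $q=1/5$ and at $q=1$, and therefore between them by convexity. Together, (8) and (9) give $\eta\le2q^2/(1+q^2)=1-2/c$, that is, $c_0\le c$. The line $\ell_c$ is then tangent to the convex function $B$, so $c^2p-1\le(c-1)^2B(p)$ as required.

*Step 4: the case $\sigma>4/9$.* Here $\Gamma(\sigma)=3c^2/4-2$, which is at least $(c-1)^2$ because $2\le c\le6$. If $c_0\le c$ or $p\le1/c_0$, then $\ell_c(p)\le B(p)$ and we are done.

Otherwise $c<c_0$ and $1/c_0<p\le(1+\delta)/2$. On this interval $(c^2p-1)/(c_0^2p-1)$ is increasing, so it suffices to consider $p=(1+\delta)/2$. At this point, $c^2p-1=(1+\delta)/(1-\delta)$. Using (8), $q<1/5$, and (9) at $1/5$, we get

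$$\frac{\eta^2}{\delta^2}\le\frac{q(2+q^2)(1+q^2)^2}{12}\le\frac1{25}.$$

Thus

$$B(p)=1+\frac{2(\delta-\eta^2)}{(1+\eta)^2}\ge1+2\delta\Big(1-\frac\delta{25}\Big)\Big(1-\frac{2\delta}5\Big)\ge1+2\delta-\delta^2,$$

and therefore

$$\frac{c^2p-1}{B(p)}\le1+\frac{3\delta^2-\delta^3}{(1-\delta)(1+2\delta-\delta^2)}\le1+\frac{3\delta^2}{1-\delta^2}=\Gamma(\sigma).$$

**Proof of (b).** Now $x\in[a,Ha]$ for some $a>0$. Maximizing the right side of (6) over $a$ gives

$$M_{ij}\le p+(1+H)ap-Ha^2(1-p)\le p+\kappa(H)\frac{p^2}{1-p}=\kappa(H)B(p).$$

By (4) and Lemma III.3, the learned chain is within factor $\kappa(H)g$.

To bound $g$, let $\gamma_i=\exp(\mathbb E\ln w_i)$. The ratios $\gamma_i/\gamma_j$ multiply to one around every cycle. Write $x=aH^\xi$ with $\xi\in[0,1]$. By convexity,

$$M_{ij}\le a\big(1+(H-1)\mathbb E\xi\big)\le\mathrm{Sp}(H)\,aH^{\mathbb E\xi}=\mathrm{Sp}(H)\,\gamma_i/\gamma_j.\tag{10}$$

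Jensen's inequality gives $B(p)\le\phi(p)\le M_{ij}$. Hence $g\le\mathrm{Sp}(H)$ for every $H$.

For the sharp bound, put $\bar p=1-p$ and $\Delta=\ln H$. Weighted AM–GM gives $1+x\ge(1/\bar p)^{\bar p}(x/p)^p$, and so

$$\frac{x}{1+x}\le p^p\,\bar p^{\,\bar p}\,x^{\bar p}.$$

Averaging and rearranging yields $\phi(p)^{\bar p}\le\mathbb E x^{\bar p}$. Hoeffding's lemma [12] states that $\mathbb Ee^{tZ}\le\exp(t\,\mathbb EZ+t^2\Delta^2/8)$ when $Z$ lies in an interval of length $\Delta$. With $Z=\ln x$ and $t=\bar p$, we obtain

$$\phi(p)\le\frac{\gamma_i}{\gamma_j}\,e^{\bar p\Delta^2/8}.$$

Since $1-1/\kappa(H)=\tanh^2(\Delta/2)$,

$$B(p)=\phi(p)\Big(1-\bar p\tanh^2\frac\Delta2\Big)\le\frac{\gamma_i}{\gamma_j}\exp\Big(\bar p\Big[\frac{\Delta^2}8-\tanh^2\frac\Delta2\Big]\Big).$$

At $H=10$ the bracket is negative, because $(\ln10)^2/8<0.663<81/121$. As $\tanh(y)/y$ decreases for $y>0$, the bracket is negative for all $1<H\le10$. Hence $B(P_{ij})\le\gamma_i/\gamma_j$ and $g=1$.

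**Proof of (c).** With arrival distribution $\lambda$,

$$\pi(i,S)=\lambda_i+\lambda(\bar S)\frac{v_i}{v(S_+)},\qquad\lambda_i=\mathbb E\Big[\frac{w_i}{w(S_+)}\Big(1-\frac{w(\bar S)}{w(\mathcal N_+)}\Big)\Big].$$

The second identity places $\lambda_i/\pi_{\rm MMNL}(i,S)$ in $[1-\alpha(\bar S),1-\beta(\bar S)]$. Applying (a) or (b) to $v_i/v(S_+)$ proves (5). □

### C. Optimal Guarantees for Arbitrary Markov Chains

A general chain has about $n^2$ parameters, while ours has $n$. The next theorem shows that the extra parameters do not improve the worst-case factor.

**Theorem III.4.** *The least $D$ such that every $\sigma$-bounded mixture, on any number of products, has a Markov chain choice model within factor $D$ is*

$$U(\sigma)=\tfrac12\big(\sigma+\sigma^{-1}\big).$$

*For mixtures of heterogeneity at most $H$, the least such $D$ is $\mathrm{Sp}(H)$. Both factors are attained by MNL models.*

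With $c=\sigma^{1/2}+\sigma^{-1/2}$, the ratio $(\Gamma(\sigma)-1)/(U(\sigma)-1)$ equals $2c/(c+2)$ for $\sigma\le4/9$ and $3/2$ otherwise. It is always below two.

For the lower bounds, we first show that a chain whose choice probabilities are spread out nearly satisfies independence of irrelevant alternatives, for almost every added product.

**Lemma III.5.** *Suppose a Markov chain choice model satisfies $\pi(i,S)\le C/|S_+|$ for all $S$ and $i\in S_+$. Fix $S$, $i\in S_+$ and $\varepsilon\in(0,1]$. Then all but at most $4C|S_+|/\varepsilon$ products $x\in\bar S$ satisfy*

$$\big|\pi(i,S\cup\{x\})-\big(1-\pi(x,S\cup\{x\})\big)\pi(i,S)\big|\le\varepsilon.\tag{11}$$

*Proof.* Put $d_x=h_x(i,S)-\pi(i,S)$. By (1), the left side of (11) equals $\pi(x,S\cup\{x\})|d_x|$. It is therefore enough to count the products with $|d_x|>\varepsilon$.

Let $X$ be either $\{x\in\bar S:d_x>\varepsilon\}$ or $\{x\in\bar S:d_x<-\varepsilon\}$, and assume it is nonempty. Put

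$$b=\sum_{j\in S_+}\pi(j,S\cup X)\le\frac{C|S_+|}{|X|}.$$

Equation (1) gives

$$\sum_{x\in X}\pi(x,S\cup X)\,d_x=b\,\pi(i,S)-\pi(i,S\cup X).$$

Both terms on the right lie in $[0,b]$, and the left side has absolute value at least $(1-b)\varepsilon$. Thus $b\ge\varepsilon/2$, and $|X|\le2C|S_+|/\varepsilon$. □

Given a mixture on *types* $1,\dots,L$, its *$N$-fold copy* has $N$ products of each type. In every segment, each product has the weight of its type, and the no-purchase option has the weight of type 1. Copying preserves $\sigma$-boundedness and heterogeneity.

**Lemma III.6.** *Let $Q_1,\dots,Q_L$ be mixtures on $L\ge2$ types, and identify type $L+1$ with type 1. Suppose that, for every $N$, a single Markov chain choice model is within factor $D$ of the $N$-fold copies of all the $Q_l$. Then*

$$D^L\ge\prod_{l=1}^L\mathbb E_{Q_l}\Big[\frac{w_l}{w_{l+1}}\Big].$$

*Proof.* The mixture $Q_1$ is $\sigma_1$-bounded for some $\sigma_1>0$. All the chains therefore satisfy the hypothesis of Lemma III.5 with $C=D/\sigma_1$.

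Fix $s$. For each type $l$, draw a uniformly random list $T_l$ of $s$ distinct products of that type, and let $T$ be the union of the lists. Fix a set of list positions and one further position, and let $S$ and $x$ be the products that occupy them. Given $S$, the product $x$ is uniform over at least $N-s$ candidates. By Lemma III.5 with $\varepsilon=N^{-1/2}$, the probability that (11) fails for some $i\in S_+$ is $O(N^{-1/2})$.

The number of choices of positions does not depend on $N$. So, for large $N$, some draw satisfies (11) for all $S\subset T$, $x\in T\setminus S$ and $i\in S_+$. Identify these draws by their list positions, and pass to a subsequence along which all choice probabilities on subsets of $T$ converge.

The limit $\pi^\infty$ is within factor $D$ of the $s$-fold copy of each $Q_l$, and in particular it is positive. It satisfies (11) with $\varepsilon=0$, so adding a product rescales all existing choice probabilities by a common factor. Hence

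$$\pi^\infty(i,S)=u_i/u(S_+),\qquad\text{where }u_i=\pi^\infty(i,T).$$

For $i\in T_l$, apply the approximation guarantee to $S=\{i\}\cup T_{l+1}$. Summing over $i\in T_l$ gives

$$\mathbb E_{Q_l}\Big[\frac{s\,w_l}{w_1+w_l+s\,w_{l+1}}\Big]\le D\,\frac{u(T_l)}{u(T_{l+1})}.$$

Multiply over $l$, so that the $u$-terms cancel, and let $s\to\infty$. □

*Proof of Theorem III.4.*

**Proof of the lower bounds.** For $\sigma$-bounded mixtures, take two types and two equally likely segments with weights $(1,\sigma)$ and $(\sigma,1)$. Then $M_{12}=M_{21}=U(\sigma)$. Lemma III.6, with $Q_1=Q_2$, gives $D\ge U(\sigma)$.

For heterogeneity $H$, take integers $0<r<L$ and put $a=r/L$. Use $L$ equally likely segments $k=0,\dots,L-1$, with

$$w_{lk}=H^{\operatorname{frac}(k/L+la)},$$

where $\operatorname{frac}$ denotes the fractional part. For fixed $l,l'$, the exponent of $w_{lk}/w_{l'k}$ lies in $(-1,1)$ and is congruent to $(l-l')a$ modulo one. It varies by at most one over the segments, so the heterogeneity is at most $H$.

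The ratio $w_l/w_{l+1}$ equals $H^{1-a}$ with probability $a$, and $H^{-a}$ otherwise. Taking every $Q_l$ to be this mixture gives $D\ge H^{-a}(1+a(H-1))$. The supremum over rational $a$ is $\mathrm{Sp}(H)$.

**Proof of the upper bounds.** For heterogeneity $H$, combine (10) with Lemma III.3.

For a $\sigma$-bounded mixture, scale each segment so that its weights lie in $[\sigma,1]$. The mean of $w_i/w_j$ around a cycle is convex in each weight separately, so it is maximized with all weights in $\{\sigma,1\}$. The ratios $\sigma$ and $1/\sigma$ then occur equally often, and all other ratios equal one. The mean is thus at most $U(\sigma)$.

Averaging over segments and using AM–GM, we find that $A_{ij}=M_{ij}/U(\sigma)$ has product at most one around every cycle. Construction (3) with this $A$ gives (4), and Lemma III.3 finishes the proof. □

### D. Optimality of the Guarantees from Pairwise Comparisons

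**Theorem III.7.** *The following bounds hold for learners that handle any number of products, even if they know $H$ or $\sigma$.*

*(a) Suppose a learner maps $P$ to a Markov chain choice model that is within factor $D$ whenever the heterogeneity is at most $H$. Then $D\ge\kappa(H)$.*

*(b) Suppose a learner maps $(P,\lambda)$ to predictions of any form, recovers MNL models exactly, and is within factor $D$ of every $\sigma$-bounded mixture. Then $D\ge(\sigma^{1/2}+\sigma^{-1/2}-1)^2$.*

These bounds match Theorem III.2 for $H\le10$ and $\sigma\le4/9$, respectively. As in [7], the proof uses populations that pairwise data cannot distinguish.

*Proof of (a).* Fix $L\ge2$ and $\varepsilon\in(0,1)$, and let $t>0$ be small. Let $Q_L$ be the MNL model with weights $1,t,\dots,t^{L-1}$. For each $l<L$, we construct a mixture $Q_l$ with exactly the same pairwise probabilities.

For $r=1,\dots,L-1$, let $z_r$ range over two positive values whose average is one. Choose the ratio of these values to be $H^{1-\varepsilon}$ if $r=l$, and $H^{\varepsilon/L}$ otherwise. Each of the $2^{L-1}$ vectors $z$ defines a segment through

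$$w_1=1,\qquad w_{r+1}=t\,z_rw_r.$$

Any mixture of these segments has heterogeneity at most $H$.

For $a<b$, put $Y_{ab}(z)=z_a\cdots z_{b-1}$. Segment probabilities $\theta_z$ reproduce the pairwise data of $Q_L$ exactly when

$$\sum_z\theta_z=1,\qquad\sum_z\theta_z\frac{Y_{ab}(z)}{1+t^{b-a}Y_{ab}(z)}=\frac1{1+t^{b-a}}\quad(a<b).\tag{12}$$

This linear system depends continuously on $t$, and at $t=0$ the uniform distribution solves it. Its rows at $t=0$ are distinct multilinear monomials on a product of two-point sets, so they are linearly independent. For small $t>0$, system (12) therefore has a positive solution that tends to the uniform distribution as $t\to0$. This solution defines $Q_l$, and

$$t\,\mathbb E_{Q_l}[w_l/w_{l+1}]=\mathbb E_{Q_l}[1/z_l]\longrightarrow\kappa(H^{1-\varepsilon}).$$

The $N$-fold copies of $Q_1,\dots,Q_L$ share the same $P$, so the learner returns the same chain for all of them. Also $\mathbb E_{Q_L}[w_L/w_1]=t^{L-1}$. Applying Lemma III.6 and letting $t\to0$ gives

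$$D^L\ge\kappa(H^{1-\varepsilon})^{L-1}.$$

Let $L\to\infty$ and then $\varepsilon\to0$.

*Proof of (b).* Split $\mathcal N_+$ into groups $I$ and $J$ of size $s$, with $0\in J$. Use two segments, in which the common weights of the two groups are $(1,\sigma)$ and $(\sigma,1)$. Put $c=\sigma^{1/2}+\sigma^{-1/2}$. The number $p=1/c$ lies between $\sigma/(1+\sigma)$ and $1/(1+\sigma)$, so we can choose the segment probabilities to make $P_{ij}=p$ for $i\in I$, $j\in J$.

Comparisons within a group have probability $1/2$. The arrival probabilities are $p/s$ on $I$ and $(1-p)/s$ on $J$. These are also the data of the MNL model with weights $p$ on $I$ and $1-p$ on $J$, so the learner must return that model.

Take $i\in I$ and $S_+=J\cup\{i\}$. As $s\to\infty$, the equality case of (7) gives

$$s\,\pi_{\rm MMNL}(i,S)\to c^2p-1=c-1,\qquad s\,\pi(i,S)\to\frac p{1-p}=\frac1{c-1}.$$

Hence $D\ge(c-1)^2$. □

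## IV. ASSORTMENT OPTIMIZATION

Let $r_i\ge0$ be the revenue of product $i$. Write $R(S)=\sum_{i\in S}r_i\pi_{\rm MMNL}(i,S)$, and let $\widehat R(S)$ be the corresponding revenue under the learned chain. The guarantee in [8, Theorem IV.2] requires $\lambda$ and depends on the optimal assortments. Our uniform bound removes both features and allows constraints.

**Theorem IV.1.** *Let $D$ be the factor in Theorem III.2(a) or (b), and let $\mathcal F$ be any nonempty family of assortments. If $\widehat S$ maximizes $\widehat R$ over $\mathcal F$, then*

$$R(\widehat S)\ge D^{-2}\max_{S\in\mathcal F}R(S).$$

*Proof.* For every $S\in\mathcal F$, we have $R(\widehat S)\ge\widehat R(\widehat S)/D\ge\widehat R(S)/D\ge R(S)/D^2$. □

Because the learned chain is an MNL model, $\widehat S$ can be found in polynomial time without constraints or under a cardinality constraint [13].

## V. NUMERICAL VALUES OF THE GUARANTEES

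Table I evaluates the closed-form factors of Theorems III.2 and III.4. At $\sigma=1/4$, for example, pairwise comparisons alone guarantee the factor $2.25$ on every assortment. No Markov chain can guarantee less than $2.125$, whatever data are used to fit it.

**TABLE I.** Worst-case approximation factors over all assortments

| Class of mixtures | Our chain, from pairwise comparisons | Best chain, with the mixture known |
|---|---|---|
| $\sigma=4/9$ | 1.361 | 1.347 |
| $\sigma=1/4$ | 2.250 | 2.125 |
| $\sigma=1/9$ | 5.444 | 4.556 |
| $H=2$ | 1.125 | 1.061 |
| $H=4$ | 1.563 | 1.264 |
| $H=10$ | 3.025 | 1.857 |
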